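# A Duality Between Simplex Relaxations for Steiner Tree and Multiway Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual of the bidirected cut relaxation for Steiner tree embeds a graph in a simplex. So does the Călinescu–Karloff–Rabani relaxation for multiway cut. Chakrabarty, Devanur and Vazirani asked whether the two are related by a duality, and whether letting Steiner vertices lie *above* the simplex improves the integrality gap.

We prove such a duality. With $k$ terminals at the corners, letting the other vertices lie above the simplex changes the two LPs by exactly the same worst-case factor $\kappa_k$. We show that $1.2325<\sup_k\kappa_k<1.27$.

The lower bound comes from a transfer theorem, applied to a computer-aided multiway cut certificate of Chakarov and Makarychev. It also bounds the integrality gap of the bidirected cut relaxation from below. The upper bound shows that the vertex-consistency LP and flow instances, the two methods behind the current multiway cut lower bounds, cannot reach $1.27$. The best published approximation factor for that problem is $1.2787$.

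With no restriction on the terminals, the two Steiner tree LPs differ by a factor of at most $4/3$. For three terminals, the stronger one has a strictly smaller integrality gap but is not exact. For more terminals, the comparison of the two gaps remains open.

## 1 Introduction

Steiner tree and multiway cut pose opposite tasks: to connect a set of terminals, and to separate them. Each has a small LP relaxation whose integrality gap has been unknown for decades. For Steiner tree it is the bidirected cut relaxation. For multiway cut it is the CKR relaxation [CKR00], which places the vertices of the graph on a simplex.

Chakrabarty, Devanur and Vazirani [CDV11] showed that the dual of the bidirected cut relaxation also places the vertices on a simplex. One embedding problem is a maximization and the other a minimization, and they asked whether a duality connects them. They also obtained a stronger Steiner tree LP by letting Steiner vertices rise above the simplex, and asked whether its integrality gap is smaller.

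We show that the second idea answers the first question. Consider maps from the region above the simplex to the simplex that keep its $k$ corners fixed. Let $\kappa_k$ be the least $\ell_1$-Lipschitz constant of such a map. With the terminals at the corners, $\kappa_k$ is exactly the largest factor by which access to this region can raise the Steiner tree LP. It is also exactly the largest factor by which it can lower the CKR relaxation (Theorem 3.2).

The constant $\kappa=\sup_k\kappa_k$ carries results between the two problems. Recent lower bounds on the CKR integrality gap use two kinds of certificates [BHPZ26b, CM26]. We show that every certificate of either kind is a lower bound on $\kappa$ (Theorems 3.4 and 3.5). The best one yields Steiner tree instances on which the stronger LP is exact while the bidirected cut relaxation loses a factor above $1.2325$. The best published bound we know of, for this ratio or for the integrality gap itself, is $6/5$ [Vic20].

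In the other direction, we construct a map with Lipschitz constant below $1.27$ in every dimension (Theorem 4.1). No certificate of either kind can therefore match the $1.2787$ factor rounding of [BHPZ26a]. Either that rounding can be improved, or a matching lower bound needs a different method.

An optimal Steiner tree embedding need not put the terminals at the corners. A separate argument shows that the two Steiner tree LPs are within a factor $4/3$ on every instance (Theorem 5.1). The bound that follows from earlier work is $12/7$ [PD03, PT26].

We settle the second question of [CDV11] only for three terminals, where the answer is yes (Theorem 6.1). We do not know whether the bound $1.27$ holds without the restriction to corners, and we do not claim that $\kappa$ equals the integrality gap of either relaxation.

### 1.1 Related Work

Byrka, Grandoni and Traub [BGT24] proved that the bidirected cut relaxation has integrality gap below 2. Paschmanns and Traub [PT26] improved the bound to $1.898$. They also showed that the hypergraphic relaxation exceeds the bidirected one by a factor of at most $12/7$. The stronger LP of [CDV11] lies between these two [PD03]. It amounts to adding the flow-balance constraints of Koch and Martin [KM98]; see [Vic20].

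The closest work is that of Vicari [Vic20]. He built instances from the simplex on which the two LPs of [CDV11] differ by a factor tending to $6(k-1)/(5(k-1)+1)$, and he noted a connection with multiway cut for three terminals. The same expression is the lower bound of Angelidakis, Makarychev and Manurangsi [AMM17] on the CKR gap. Our transfer theorems give a general reason for such agreements.

Karger et al. [KKS+04] characterized the CKR gap through random partitions of the simplex. Our uses of minimax and symmetrization follow theirs. Under the Unique Games Conjecture, this gap is the approximation threshold for multiway cut [MNRS08]. Brakensiek, Huang, Potechin and Zwick [BHPZ26b] proved a lower bound of $1.22232$ with a *vertex-consistency LP*. Chakarov and Makarychev [CM26] proved $1.2325$ with *flow instances*. Both use the non-opposite cuts of [AMM17]. The numerical lower bounds in this paper are theirs, and our contribution is their transfer to Steiner tree.

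## 2 Preliminaries

Let $G=(V,E)$ be a connected graph with nonnegative real edge costs and terminals $R=[k]\subseteq V$, where $k\ge2$. Let $c(u,v)$ be the shortest-path distance. We write $OPT$ for the cost of an optimal Steiner tree and $MST$ for the cost of a minimum spanning tree of $R$ under $c$.

For $x,y\in\mathbb R^k$, put $|x|=\sum_i x(i)$ and $d(x,y)=\frac12\|x-y\|_1$. Let $e_1,\dots,e_k$ be the unit vectors, which we call corners. The simplex and the region above it are
$$\Delta_k=\{x\in\mathbb R^k_+:|x|=1\},\qquad Z_k=\{x\in\mathbb R^k_+:|x|\ge1\}.$$
Writing $a_+=\max(a,0)$, we have
$$\sum_i\big(x(i)-y(i)\big)_+=d(x,y)+\tfrac12\big(|x|-|y|\big).\tag{1}$$

### 2.1 The simplex-embedding LPs

An *embedding* is a map $z:V\to\mathbb R^k_+$, together with a number $\lambda\ge0$, such that $|z_i|=\lambda$ for every terminal $i$, $|z_v|\ge\lambda$ for every vertex $v$, and $d(z_u,z_v)\le c(u,v)$ for all $u,v$. Its value is
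$$\gamma(z)=\sum_{i=1}^k z_i(i)-\lambda=\sum_{i=2}^k\big(z_i(i)-z_1(i)\big).\tag{2}$$
The embedding is *flat* if $|z_v|=\lambda$ for all $v$. It is *cornered* if $z_i=\lambda e_i$ for all terminals $i$.

Let $SE$, $SE^+$ and $SE^+_0$ be the largest values of a flat, an arbitrary and a cornered embedding, respectively. By [CDV11], $SE$ is the value of the bidirected cut relaxation, and
$$SE\le SE^+\le OPT\le MST.\tag{3}$$

The *height* of $v$ in an embedding is $h(v)=(|z_v|-\lambda)/2$. It is nonnegative, vanishes at terminals, and satisfies $h(u)-h(v)\le c(u,v)$. By (1),
$$\sum_i\big(z_u(i)-z_v(i)\big)_+\le c(u,v)+h(u)-h(v).\tag{4}$$

### 2.2 The CKR relaxation

Given edge weights $w\ge0$, let $CKR$ be the minimum of $\sum_{uv\in E}w_{uv}\,d(z_u,z_v)$ over maps $z:V\to\Delta_k$ with $z_i=e_i$ for all terminals $i$. Let $CKR^+$ be the same minimum with $Z_k$ in place of $\Delta_k$, so that $CKR^+\le CKR$. All suprema of ratios below are over instances with nonzero denominator.

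**Organization:** Section 3 proves the duality and the transfer theorems. Section 4 constructs the $1.27$ factor map. Section 5 proves the $4/3$ bound, and Section 6 treats three terminals.

## 3 A Geometric Duality and its Consequences

A map $\varphi$ has *stretch* at most $L$ if $d(\varphi(x),\varphi(y))\le L\,d(x,y)$ for all $x,y$ in its domain.

**Definition 1** *Let $X\subseteq Z_k$ contain the corners. A* flattening *of $X$ is a map $\varphi:X\to\Delta_k$ with $\varphi(e_i)=e_i$ for all $i$. Let $\kappa_k$ be the least stretch of a flattening of $Z_k$, and let $\kappa=\sup_k\kappa_k$.*

A flattening may move the points of the simplex other than its corners. Section 4 shows that $\kappa$ is finite. The least stretch is attained because the set of all maps $Z_k\to\Delta_k$ is compact in the product topology.

We first observe that negative coordinates can be removed at no cost.

**Lemma 3.1** *There is a map of stretch at most 1 from the hyperplane $\{x\in\mathbb R^k:|x|=1\}$ to $\Delta_k$ that fixes every point of $\Delta_k$.*

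**Proof:** To *push* from coordinate $i$ to coordinate $j$, replace $(x(i),x(j))$ by $\big(x(i)_+,\ x(j)+\min(x(i),0)\big)$. This preserves $|x|$ and fixes $\Delta_k$. It has stretch at most 1, since the changes in $x(i)_+$ and in $\min(x(i),0)$ add up, in absolute value, to the change in $x(i)$.

Push from $i$ to $i+1$ for $i=1,\dots,k-1$. Now only coordinate $k$ can be negative. Then push from $i$ to $i-1$ for $i=k,\dots,2$. If one of these later pushes moves nothing, all coordinates are nonnegative from then on. Otherwise coordinates $2,\dots,k$ end at zero, and the first equals 1. □

**Theorem 3.2** *For every $k\ge2$, with suprema over instances with $k$ terminals,*
$$\sup\frac{SE_0^+}{SE}\;=\;\kappa_k\;=\;\sup\frac{CKR}{CKR^+}.$$
*Moreover, for every $0<L<\kappa_k$ there is an instance with $SE^+_0=SE^+=OPT=MST>L\cdot SE$.*

**Proof:** Let $\varphi$ be a flattening of $Z_k$ with stretch $\kappa_k$. Composing a solution for $CKR^+$ with $\varphi$ gives $CKR\le\kappa_k\,CKR^+$. If $z$ is a cornered embedding with $\lambda>0$, then $v\mapsto(\lambda/\kappa_k)\varphi(z_v/\lambda)$ is a flat embedding of value $\gamma(z)/\kappa_k$. So both suprema are at most $\kappa_k$.

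Now fix $0<L<\kappa_k$. By compactness, some finite set $X\subseteq Z_k$ containing the corners has no flattening of stretch at most $L$. Enlarge $X$ so that it is closed under permutations of the coordinates. For both problems we use the complete graph on $X$, with the corners as terminals.

*Multiway cut.* The flattenings of $X$ form a compact convex set. Each ratio $d(\varphi(u),\varphi(v))/d(u,v)$ is a continuous convex function of $\varphi$, and the largest ratio always exceeds $L$. By the minimax theorem, there is a probability distribution $p$ on pairs such that
$$\sum_{uv}p_{uv}\frac{d(\varphi(u),\varphi(v))}{d(u,v)}>L\qquad\text{for every flattening }\varphi\text{ of }X.$$
With weights $w_{uv}=p_{uv}/d(u,v)$, this says that $CKR>L$. The identity map shows that $CKR^+\le1$.

*Steiner tree.* Give each edge $uv$ the cost $d(u,v)$. Then $MST=k-1$, and the identity map is a cornered embedding of value $k-1$. By (3), $SE_0^+=SE^+=OPT=k-1$.

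Suppose a flat embedding $z$ had value at least $(k-1)/L$. For each coordinate permutation $\pi$, the map $v\mapsto\pi^{-1}z_{\pi v}$ is a flat embedding with the same value and the same $\lambda$. So is the average $\bar z$ of these maps, and $\bar z$ commutes with all permutations.

It follows that there are numbers $a,b$ such that $\bar z$ sends each terminal $i$ to $a e_i+b\mathbf 1$. Then $\lambda=a+kb$ and $\gamma(\bar z)=(k-1)a$, so $a\ge1/L$. The map $v\mapsto(\bar z_v-b\mathbf 1)/a$ fixes the corners, has coordinate sum 1, and has stretch at most $L$. Lemma 3.1 turns it into a flattening of $X$ with stretch at most $L$, a contradiction. Hence $SE<(k-1)/L$. □

### 3.1 Connections to lower bounds for multiway cut

Lower bounds on the CKR gap are usually proved on a face with $q$ corners. All terminals outside the face are represented by one extra label $*$, and a point $x$ may receive the label $j\in[q]$ only if $x(j)>0$ [AMM17]. Flattenings admit the same reduction. We write $\varphi_\ell(x)$ for coordinate $\ell$ of $\varphi(x)$.

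**Lemma 3.3** *For every $q$ there is a map $\varphi$ of stretch at most $\kappa$, from $Z_q$ to the probability distributions on $[q]\cup\{*\}$, such that $\varphi(e_i)=e_i$ for all $i$ and $\varphi_j(x)=0$ whenever $x(j)=0$.*

**Proof:** For $k>q$, take a flattening of $Z_k$ with stretch at most $\kappa$. Average it over permutations as above. A point of $Z_q\subseteq Z_k$ has at least $k-q$ zero coordinates. By symmetry they receive equal values, so each receives at most $1/(k-q)$.

Add coordinates $q+1,\dots,k$ of the image into the single coordinate $*$. This does not increase the stretch. Any cluster point of the resulting maps as $k\to\infty$ has the required properties. □

We begin with the simpler of the two kinds of certificates. Consider the grid $\Delta_q\cap\frac1n\mathbb Z^q$, with edges between points at distance $1/n$ and nonnegative edge weights summing to $n$. Each point $a\in\frac1n\mathbb Z^q_+$ with $|a|=1+1/n$ defines a *cell* $\{a-e_i/n:a(i)>0\}$. Every edge lies in exactly one cell.

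The *vertex-consistency LP* of [BHPZ26b] chooses a distribution on the allowed labels of each grid point, with the label $i$ forced at $e_i$. For each cell it chooses a joint distribution with these marginals. It minimizes the expected weight of the edges whose endpoints get different labels. Its value is a lower bound on the CKR gap as $k\to\infty$.

**Theorem 3.4** *For all $q$, $n$ and weights, the vertex-consistency LP has value at most $\kappa$.*

**Proof:** Take $\varphi$ from Lemma 3.3 and give each grid point $u$ the distribution $\varphi(u)$. The point $a$ defining a cell lies in $Z_q$, at distance $1/(2n)$ from each member of the cell.

Draw a label from $\varphi(a)$. Conditioned on it, label each member $u$ using an optimal coupling of $\varphi(a)$ and $\varphi(u)$. Each member disagrees with $a$ with probability at most $\kappa/(2n)$. So each edge is cut with probability at most $\kappa/n$. □

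We next recall the flow instances of [CM26, Definition 3.3]. Fix $q\ge2$ and $T\in(1/2,1)$. For $S\subseteq[q]$ with at least two elements, let
$$\Omega_S=\{x\in\Delta_q:\operatorname{supp}x\subseteq S,\ \max_i x(i)\le T\},\qquad \Phi^S_i=\{x\in\Omega_S:x(i)=T\}.$$
Measures on these faces and their facets are normalized so that, for a field $F$ tangent to $\Omega_S$, the divergence theorem reads
$$\int_{\Omega_S}\operatorname{div}F=\sum_{i\in S}\int_{\Phi_i^S}F(i)-\sum_{j\in S}\int_{\Omega_{S\setminus\{j\}}}F(j).\tag{5}$$
Here $F(i)$ is the $i$th coordinate of $F$. The last sum is absent when $S$ has two elements.

For each $S$, a *flow instance* specifies nonnegative functions $w^S_{ij}=w^S_{ji}$ and $\epsilon_S$ on $\Omega_S$, and nonnegative functions $g_i^S$ on $\Phi_i^S$. It also specifies a tangent field $F^S_\ell$ for each $\ell\in S\cup\{*\}$, with $F^S_*=0$. The fields are smooth on the pieces of a finite polyhedral subdivision, and their normal components agree across common walls. Three conditions are required.

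* *Capacity.* For all $\ell,m\in S\cup\{*\}$ and $I\subseteq S$,
$$\sum_{i\in I}\big(F^S_\ell(i)-F^S_m(i)\big)\le\sum_{i\in I,\,j\in S\setminus I}w^S_{ij}.$$
* *Terminal condition.* On $\Phi_i^S$, we have $F^S_i(i)=g^S_i$ and $F^S_\ell(i)=0$ for $\ell\ne i$.
* *Conservation.* On $\Omega_S$, for all $\ell\in S\cup\{*\}$,
$$\operatorname{div}F^S_\ell+\sum_{j\notin S}F_\ell^{S\cup\{j\}}(j)\le\epsilon_S.$$

The *value* of the flow instance is $(B-A)/C$, where
$$A=\sum_S\int_{\Omega_S}\epsilon_S,\qquad B=\sum_S\sum_{i\in S}\int_{\Phi_i^S}g_i^S,\qquad C=(1-T)B+\sum_S\int_{\Omega_S}\sum_{i<j}w^S_{ij}.$$

**Theorem 3.5** *Every flow instance with $C>0$ has value at most $\kappa$.*

**Proof:** We apply the divergence argument of [CM26] to the map $\varphi$ of Lemma 3.3, in place of a cut. For a cut, capacity is used on the interfaces between labels. Our map has no interfaces, so we use a point just above the simplex instead.

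The restriction of $\varphi$ to $\Omega_S$ is Lipschitz, so it has a derivative $D\varphi$ almost everywhere. Put
$$J=\sum_S\int_{\Omega_S}\sum_{\ell\in S\cup\{*\}}D\varphi_\ell\,[F^S_\ell].$$

To bound $J$ from above, take a point $x$ of differentiability in the relative interior of $\Omega_S$, and fix $r\in S$. For small $\delta>0$ and $i\in S$, consider
$$\frac{\varphi(x+\delta e_r)-\varphi(x+\delta e_r-\delta e_i)}{\delta}.$$
This vector is supported on $S\cup\{*\}$, has coordinate sum zero, and has $\ell_1$-norm at most $\kappa$. Along a suitable sequence $\delta\to0$, these vectors converge to vectors $P_i$ with the same properties.

The points $x+\delta e_r-\delta e_i$ lie in $\Omega_S$, so $P_i-P_j=D\varphi[e_i-e_j]$. Thus $D\varphi[F]=\sum_iF(i)P_i$ for every tangent vector $F$. Since $P_i$ has coordinate sum zero, capacity with $I=\{i\}$ gives
$$\sum_\ell P_i(\ell)F^S_\ell(i)\le\frac{\|P_i\|_1}{2}\Big(\max_\ell F^S_\ell(i)-\min_\ell F^S_\ell(i)\Big)\le\frac\kappa2\sum_{j\ne i}w^S_{ij}.$$
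Summing over $i$ and integrating, we obtain
$$J\le\kappa\big(C-(1-T)B\big).\tag{6}$$

To bound $J$ from below, apply (5) to each field $\varphi_\ell F^S_\ell$. The terms on internal walls cancel. On $\Omega_{S\setminus\{j\}}$ we have $\varphi_j=0$, so the label $j$ contributes nothing there. Collecting the terms by face and using the terminal condition,
$$J=\sum_S\sum_{i\in S}\int_{\Phi_i^S}\varphi_i\,g_i^S-\sum_S\int_{\Omega_S}\sum_{\ell\in S\cup\{*\}}\varphi_\ell\Big(\operatorname{div}F_\ell^S+\sum_{j\notin S}F_\ell^{S\cup\{j\}}(j)\Big).$$
The subtracted term is at most $A$, by conservation and because $\varphi$ is a probability distribution. Points of $\Phi^S_i$ are at distance $1-T$ from $e_i$, so $\varphi_i\ge1-\kappa(1-T)$ there. Hence
$$J\ge\big(1-\kappa(1-T)\big)B-A.$$
Together with (6), this gives $B-A\le\kappa C$. □

**Corollary 3.6** *We have $\kappa>1.2325$. There is a Steiner tree instance with $MST=OPT=SE^+>1.2325\cdot SE$.*

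**Proof:** By [CM26, Proposition 3.6], there is a flow instance with $q=11$, $T=249/400$ and value greater than $1.2325$. Apply Theorems 3.5 and 3.2. □

**Remark 1:** That flow instance is computer-aided, and we use it as a cited result. The explicit instance of [CM26, Theorem 3.5] gives $1.2223$ in the same way. So does the construction of [BHPZ26b], through Theorem 3.4.

## 4 A 1.27 Factor Flattening

We first describe the idea. Suppose coordinate $i$ of a point grows by $\delta$. If the image follows this growth, it must lose $\delta$ elsewhere to keep its sum constant, and so the stretch is 2.

We make use of this forced loss. Coordinate $j$ of the image receives a bonus, which equals $s$ at $e_j$ and is used up as the other coordinates grow. The corners then map to $(1+s)e_j$, and rescaling gives stretch $2/(1+s)$. The bonuses together must not lose more than $\delta$. We ensure this by limiting the loss of bonus $j$ to a share proportional to $x(j)^2$. These shares play the role of prices for the shared capacities in the Flow LP of [BHPZ26b].

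**Theorem 4.1** $\kappa<1.27$.

Set
$$\theta=0.46,\qquad s=\frac{1}{1+\theta}\Big(\theta+\frac1{2+3\theta^2}\Big)=0.57502\ldots$$
Note that $1-s>0.424>2\theta^2$. For $a\in\mathbb R$ and $b\ge0$, define
$$W(a,b)=\begin{cases}0& a\le0,\\[2pt] sa-(1-s)b& a>0,\ b\le\theta a,\\[2pt] \dfrac{a^3}{2a^2+3b^2}& a>0,\ b\ge\theta a.\end{cases}$$
The choice of $s$ makes $W$ continuous. For $x\in Z_k$, put
$$a_j=1-\sum_{l\ne j}x(l),\qquad b_j=\Big(\sum_{l\ne j}x(l)^2\Big)^{1/2},\qquad \psi_j(x)=W(a_j,b_j).$$
The bonus $\psi_j$ does not depend on $x(j)$. Along any segment parallel to a coordinate axis, it is continuous and piecewise continuously differentiable.

**Lemma 4.2** *Along such a segment in direction $i$, at all but finitely many points, $\partial_i\psi_j\le0$ for all $j$ and $\sum_{j\ne i}(-\partial_i\psi_j)\le1$.*

**Proof:** Fix $j\ne i$ and write $a=a_j$, $b=b_j$. If $a<0$, the derivative is zero. We discard the finitely many points where $a=0$, $b=0$ or $b=\theta a$. For $a>0$ we claim that
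$$0\le-\partial_i\psi_j\le\frac{a^2}{a^2+b^2-x(i)^2}.\tag{7}$$

Suppose $b<\theta a$, and let $\alpha=x(i)/b\in[0,1]$. Then $-\partial_i\psi_j=s+(1-s)\alpha$. The right side of (7) is at least
$$\frac1{1+\theta^2(1-\alpha^2)}\ge1-2\theta^2(1-\alpha)\ge1-(1-s)(1-\alpha)=s+(1-s)\alpha.$$

Suppose $b>\theta a$, and let $t=b^2/a^2$ and $y=x(i)/a$. Differentiation gives
$$-\partial_i\psi_j=\frac{2+9t+6y}{(2+3t)^2},$$
while the right side of (7) is $1/(1+t-y^2)$. We have the identity
$$(2+3t)^2-(2+9t+6y)(1+t-y^2)=t(1-3y)^2+2\,(1-3y+y^2+3y^3).$$
For $y\ge0$, the tangent lines at $y=1/2$ give $y^2\ge y-\frac14$ and $3y^3\ge\frac94y-\frac34$. So the last bracket is at least $y/4\ge0$. This proves (7).

Since $|x|\ge1$, we have $a\le x(j)$. Also $b^2-x(i)^2=\sum_{l\ne i,j}x(l)^2$. Therefore, for every $j\neq i$ with $a_j>0$,
$$-\partial_i\psi_j\le\frac{x(j)^2}{\sum_{l\ne i}x(l)^2}.$$
These fractions sum to at most 1. □

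**Proof of Theorem 4.1:** Let $f(x)=x+\psi(x)$ and
$$\tilde f(x)=f(x)+\big(1+s-|f(x)|\big)e_1.$$
At $e_i$ we have $\psi_i=W(1,0)=s$, and $\psi_j=0$ for $j\ne i$. So $\tilde f(e_i)=(1+s)e_i$. Also $|\tilde f|=1+s$ everywhere.

Write $m=\sum_{j\ne i}(-\partial_i\psi_j)\in[0,1]$. Then
$$\|\partial_i\tilde f\|_1\le1+m+(1-m)=2.$$
Any two points $x,x'\in Z_k$ are joined, through their coordinatewise maximum, by an axis-parallel path in $Z_k$ of length $\|x-x'\|_1$. Hence $\tilde f$ has stretch at most 2. Dividing by $1+s$ and applying Lemma 3.1 gives a flattening of stretch at most $2/(1+s)<1.2699$, for every $k$. □

Theorems 3.2, 3.4 and 3.5 now give the following.

**Corollary 4.3** *Every instance satisfies $SE_0^+\le1.27\cdot SE$ and $CKR\le1.27\cdot CKR^+$. In every dimension, the vertex-consistency LP and all flow instances have value below $1.27$.*

**Remark 2:** A flattening gives a label distribution at each point, but not one random labeling of the whole simplex. Theorem 4.1 is therefore not a rounding scheme for multiway cut. Nor does Corollary 4.3 cover the stronger Sherali–Adams relaxations discussed in [BHPZ26b].

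## 5 A $\frac43$ Factor Bound for All Instances

We now drop the assumption that the terminals are at the corners. Inequality (4) says that an embedding may overload one direction of an edge, by at most the difference in heights. We build a second solution whose error is the opposite of this, and average the two. The second solution uses the moats of [AKR95, GW95], with each vertex delayed by its height.

**Theorem 5.1** *Every instance satisfies*
$$SE\ \ge\ \tfrac12SE^++\tfrac14MST\ \ge\ \tfrac34SE^+.$$

Fix an embedding $z$ of value $SE^+$, with heights $h$. For $t>0$, the *clusters* at time $t$ are the components of the graph on $R$ with edges $\{ij:c(i,j)<2t\}$. The *leader* of a cluster is its smallest terminal. The *moat* of a cluster $K$ is
$$\{v\in V:\ c(i,v)+h(v)<t\ \text{ for some }i\in K\}.$$
Each moat contains its cluster. Since $h\ge0$, the moats at any one time are disjoint.

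For $i\ge2$, let $\mu_v(i)$ be the total time during which $i$ leads a cluster whose moat contains $v$. This is finite, since eventually the only leader is terminal 1.

**Lemma 5.2** *We have $\sum_{i\ge2}(\mu_i(i)-\mu_1(i))=MST/2$. For all $u,v\in V$,*
$$\sum_{i\ge2}\big(\mu_u(i)-\mu_v(i)\big)_+\le c(u,v)+h(v)-h(u).\tag{8}$$

**Proof:** Terminal 1 always lies in its own moat, so $\mu_1(i)=0$. The sum $\sum_{i\ge2}\mu_i(i)$ is the integral over $t$ of the number of clusters minus one. By Kruskal's algorithm, this integrand counts the minimum spanning tree edges of cost at least $2t$. The integral is therefore $MST/2$.

The left side of (8) is at most the total time during which $u$ lies in a moat that does not contain $v$. Let $j$ be a terminal nearest to $u$. Then $u$ lies in a moat exactly when $t>c(j,u)+h(u)$, and that moat belongs to the cluster of $j$. The same moat contains $v$ whenever $t>c(j,v)+h(v)$. So the time in question is at most
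$$\big(c(j,v)+h(v)-c(j,u)-h(u)\big)_+\le c(u,v)+h(v)-h(u).$$
The last step uses the triangle inequality and the fact that the right side is nonnegative. □

**Proof of Theorem 5.1:** For $i\ge2$, put $z'_v(i)=\frac12(z_v(i)+\mu_v(i))$. Put $z'_v(1)=\lambda'-\sum_{i\ge2}z'_v(i)$, with $\lambda'$ large enough that these numbers are nonnegative. Adding (4) and (8) gives
$$\sum_{i\ge2}\big(z'_u(i)-z'_v(i)\big)_+\le c(u,v),$$
and the same holds with $u$ and $v$ exchanged. Since $|z'_u|=|z'_v|$, the distance $d(z'_u,z'_v)$ is the larger of these two sums. So $z'$ is a flat embedding.

By (2) and Lemma 5.2, its value is $\frac12SE^++\frac14MST$. The second inequality follows from (3). □

Together with Corollary 3.6, this gives
$$1.2325<\sup\frac{SE^+}{SE}\le\frac43$$
over all instances. If $g$ and $g^+$ are the integrality gaps of the two LPs, Theorem 5.1 also gives $1/g\ge1/(2g^+)+1/4$. Thus any bound below 2 on $g^+$ yields a bound below 2 on $g$.

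## 6 Instances with Three Terminals

In this section $k=3$, so $OPT=\min_v\sum_{i=1}^3c(i,v)$. Let $g_3$ and $g_3^+$ be the suprema of $OPT/SE$ and $OPT/SE^+$ over such instances.

**Theorem 6.1** *Every instance with three terminals satisfies $SE^+\ge\frac23SE+\frac13OPT$. Moreover, $\frac{36}{35}\le g_3^+<g_3$.*

**Lemma 6.2** *There are functions $t_1,t_2,t_3:V\to\mathbb R_+$, each 1-Lipschitz with respect to $c$, such that $t_i(i)=0$ and $t_1+t_2+t_3\ge OPT$ everywhere, with equality at the terminals.*

**Proof:** Start with $t_i=c(i,\cdot)$. This has every property except equality at the terminals. Process the terminals in turn. At terminal $i$, with $\{j,l\}=[3]\setminus\{i\}$, replace $t_j(v)$ by
$$\min\{t_j(v),\ OPT-t_l(i)+c(i,v)\}.$$
The new function is 1-Lipschitz. It is nonnegative because $t_l(i)\le c(l,i)\le OPT$, and so it still vanishes at $j$.

The sum of the three functions stays at least $OPT$, because $t_i\ge0$ and $t_l(v)-t_l(i)+c(i,v)\ge0$. At $i$ the sum now equals $OPT$. Later steps only decrease the functions, so they preserve this equality. □

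**Proof of Theorem 6.1:** Define $y_v(i)=\sum_{j\ne i}t_j(v)$. Then $|y_v|\ge2\,OPT$, with equality at the terminals, and
$$\sum_iy_i(i)-2\,OPT=OPT.$$
Let $z$ be an optimal flat embedding. We show that $(2z+y)/3$ is an embedding, which proves the first claim.

Only the distances need checking. We use $d(x,x')=\max_\sigma\frac12\langle\sigma,x-x'\rangle$, where $\sigma$ ranges over $\{\pm1\}^3$.

* If $\sigma$ is not constant, then $\frac12\langle\sigma,y_u-y_v\rangle=\pm(t_l(u)-t_l(v))$, where $l$ is the position of the minority sign. So $y$ and $z$ each contribute at most $c(u,v)$.
* If $\sigma$ is constant, then $y$ contributes at most $3c(u,v)$ and $z$ contributes 0.

In both cases $(2z+y)/3$ contributes at most $c(u,v)$, as required.

For the lower bound on $g_3^+$, take five Steiner vertices $m_{12},m_{13},m_{23},p,o$. Join $m_{ij}$ to $i$ and to $j$ at cost 6, and to $p$ at cost 3. Join $o$ to each terminal at cost 8, and to $p$ at cost 1. The total edge cost is 70. The sum of the distances to the terminals is 27 at $p$ and 24 at every other vertex, so $OPT=24$.

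Orient the edges as follows:
$$1\to m_{12},m_{13},o;\qquad m_{12}\to2,p;\qquad m_{13}\to3,p;$$
$$p\to m_{23},o;\qquad m_{23}\to2,3;\qquad o\to2,3.$$
There are three arc-disjoint paths from 1 to 2, namely
$$1\to m_{12}\to2,\qquad 1\to o\to2,\qquad 1\to m_{13}\to p\to m_{23}\to2,$$
and symmetrically from 1 to 3. At every Steiner vertex, the out-degree is at least the in-degree.

Let $z$ be any embedding. Sum the changes in coordinate $i$ along the three paths to $i$, for $i=2,3$. By (2) and (4),
$$3\gamma(z)\le\sum_{u\to v}\sum_i\big(z_v(i)-z_u(i)\big)_+\le\sum_{u\to v}\big(c(u,v)+h(v)-h(u)\big)\le70.$$
Hence $SE^+\le70/3$, and $g_3^+\ge36/35$.

Finally, the first claim gives $1/g_3^+\ge2/(3g_3)+1/3$. Since $g_3\ge g_3^+>1$, the right side exceeds $1/g_3$. So $g_3^+<g_3$. □

**Remark 3:** Theorem 1.5 of [Vic20] states that the stronger LP is exact for three terminals. The example above contradicts that statement. Capacity $1/3$ on every arc satisfies all cut and flow-balance constraints and costs $70/3<24$. The arc $p\to o$ carries no flow to any terminal, and serves only to meet the balance constraint at $p$.
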